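# How Deep to Judge: Minimax Rates and Optimal Labeling Designs for Two-layer Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how a budget of relevance judgments should be divided among queries in pairwise learning to rank. We work in the two-layer sampling model of Chen, Liu and Ma. Each query satisfies the standard low-noise condition with exponent $\alpha$, and labels need not be comparable across queries. For VC classes that contain an optimal ranker, we find the minimax regret, up to constant factors, as a function of the number of queries and the number of documents per query. We then optimize over all allocations, equal or not. Judging all queries to the same depth is optimal exactly when $\alpha<1/2$. In the bounded-density case $\alpha=1$, with $T$ judgments per dimension, the best equal depth has regret of order $T^{-4/5}\log^{2/5}T$, whereas the optimum is $\Theta(T^{-1}\log T\log\log T)$. A new learner attains it from queries judged to the depths $T^{1/2},T^{1/4},T^{1/8},\ldots$, and every optimal design needs $\Omega(\log\log T)$ distinct depths.

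## 1 Introduction

A training set for learning to rank is built in two steps. Queries are collected, and annotators then judge some documents for each of them. We call the number of documents judged for a query its *depth*. Judgments are expensive, so one must choose between many shallow queries and a few deep ones. Experiments show that this choice affects the learned ranker [17].

Chen, Liu and Ma [4] gave the question a probabilistic model, in which queries are i.i.d. and documents are i.i.d. given the query. For $n$ queries of depth $m$ and a class of VC dimension $V$, they proved a generalization bound of order $\sqrt{V/n}+\sqrt{V/m}$. They concluded that a budget of $C$ judgments should be spent on about $\sqrt C$ queries of equal depth, and they left noise conditions for future work.

Two things are missing from this account. (1) The allocation minimizes an upper bound, and no lower bound shows that other allocations are worse. (2) Without distributional assumptions there is in fact no tradeoff: the minimax rate is $\sqrt{V/n}$ at every depth $m\ge2$ (Section 2.3). A benefit from depth can therefore appear only under further assumptions, such as low noise.

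We solve the allocation problem under the usual low-noise condition for ranking. The difficulty is that different errors are best detected at different depths. Consider the bounded-density case, and a ranker that confuses documents lying a fraction $\delta$ of the list apart. In a query of depth below $1/\delta$, few documents have such a close neighbor. In a query of depth well above $1/\delta^2$, the error is evident long before the judging ends. Depth $m$ is thus efficient for $\delta$ between $1/m$ and $1/\sqrt m$, and no single depth serves all scales.

Our findings are as follows. (i) At equal depth, the minimax regret is a sum of three explicit terms, and empirical risk minimization (ERM) attains it. (ii) For $\alpha>1/2$, unequal depths are polynomially better than every equal depth. (iii) Depths obtained by repeatedly taking square roots are then optimal among all designs. For $\alpha=1$ and fixed $V$, the exact orders are these.

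| Design | Minimax regret |
|---|---|
| $\sqrt C$ queries of depth $\sqrt C$, as in [4] | $C^{-1/2}\log C$ |
| Two documents per query | $C^{-2/3}$ |
| Best equal depth, about $C^{1/5}$ | $C^{-4/5}\log^{2/5}C$ |
| Depths $C^{1/2},C^{1/4},C^{1/8},\ldots$ (optimal) | $C^{-1}\log C\log\log C$ |

## 2 Related Work

### 2.1 Pairwise Learning to Rank

A document has a feature vector $x\in\mathcal X$ and a label $y\in\{0,1\}$. A *ranker* $f$ is a strict total order $\succ_f$ on $\mathcal X$, for example a scoring function with a fixed rule for ties. A *pair* $p$ always consists of two documents of the same query. Its loss $\mathrm{err}_p(f)$ is 1 if $f$ puts an irrelevant document above a relevant one, and 0 otherwise. ERM minimizes the average loss over all training pairs.

As in [4], the *dimension* of a class $\mathcal F$ is the VC dimension of the sets $\{(x,x'):x\succ_f x'\}$, $f\in\mathcal F$. Linear scores on $\mathbb R^V$, with ties broken lexicographically, have dimension at most $V$. We make the usual measurability assumptions.

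### 2.2 Document-level Analysis

For a single i.i.d. sample of $m$ documents, Clémençon, Lugosi and Vayatis [5] proved the rate $(V\log m/m)^{1/(2-\alpha)}$ under a moment version of the noise condition used here. They observed that the improvement comes from using all pairs rather than disjoint ones. Clémençon and Robbiano [6] studied plug-in rules under low noise, and our condition is theirs, applied to each query. These settings have no query layer and hence no allocation problem.

### 2.3 Query-level and Two-layer Analysis

The query-level bounds of Lan et al. [10] do not improve with depth. The bound of [4] does, but its second term is unnecessary. The empirical risk is an average of empirical risks that use one pair per query. By Jensen's inequality, the expected uniform deviation is therefore $O(\sqrt{V/n})$ whenever all depths are at least 2. Conversely, a query with only two distinct documents and fixed labels is a single classification example, however often it is sampled. So the agnostic lower bound for classification applies at every depth.

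Labels that are comparable only within a group also arise elsewhere. Manski's panel estimator [12] compares two observations per group, and estimators of this type have cube-root behavior [9]. Han's rank correlation estimator [8] uses one large group and has the parametric rate [14]. These correspond to the two extremes of depth. Pilliat, Carpentier and Verzelen [13] recover a common order from uniformly sampled entries of a matrix with monotone columns. Aiyer and Shao [1] ask how many repeated comparisons per context are needed to recover a ranking of finitely many items. Dividing a budget among levels is familiar from multilevel Monte Carlo [7], where the levels remove a bias. The pairwise risk has no such bias, and our levels serve a different purpose.

To our knowledge, neither the minimax rate nor the optimal allocation for low-noise two-layer ranking was previously known.

## 3 Two-Layer Minimax Analysis

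### 3.1 Two-Layer Sampling with Low Noise

A *design* is a list of depths $\mathbf m=(m_1,\ldots,m_n)$, and its cost is $\sum_i m_i$. Queries $q_1,\ldots,q_n$ are i.i.d. Given $q_i$, its $m_i$ labeled documents are i.i.d. from $P(\cdot\mid q_i)$. Write $\eta_q(x)=P(y=1\mid x,q)$.

**Definition 1.** *Let $0<\alpha\le1$. The distribution has $(\alpha,B)$-low noise if, for almost every $q$ and every interval $I$,*
$$P(\eta_q(x)\in I\mid q)\le B|I|^\alpha .\tag{1}$$

For $\alpha=1$, this says that $\eta_q(x)$ has a bounded density. We assume (1) throughout, so ties in $\eta_q$ have probability zero.

For a pair $p$, let $p^+$ be the document with the larger value of $\eta_q$, let $p^-$ be the other, and let $g_p>0$ be the difference of the two values. Set $I_p(f)=1$ if $f$ puts $p^-$ above $p^+$, and $I_p(f)=0$ otherwise. The loss of $f$ on $p$, minus the loss of sorting by $\eta_q$, equals $(y_{p^+}-y_{p^-})I_p(f)$. Hence the *regret* of $f$, meaning its two-layer expected risk minus that of sorting each query by $\eta_q$, is
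$$\mathcal E(f)=\mathbf E[g_pI_p(f)].$$

### 3.2 Minimax Regret of a Design

**Definition 2.** *Let*
$$\mathcal M(\mathcal F;\mathbf m)=\inf_{\hat f}\sup_P\mathbf E\,\mathcal E(\hat f).$$
*The supremum is over distributions satisfying (1) for which some member of $\mathcal F$ has zero regret. The learner may output any ranker, inside or outside $\mathcal F$. Let $\mathcal M_V(\mathbf m)$ be the supremum of $\mathcal M(\mathcal F;\mathbf m)$ over classes of dimension at most $V$.*

Each query may thus have its own document distribution and its own monotone link from rank to relevance. Our upper bounds also cover the case where no member of $\mathcal F$ has zero regret.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $c$ refer to positive constants depending only on $\alpha$ and $B$. We write $\operatorname{Log}x=\log(e+x)$.

### 3.3 A Multi-depth Design and Its Learner

Let $T=C/V$ be large, and fix $\gamma\in\{1/2,1/4\}$. Let $K$ be the first index with $T^{\gamma2^{-K}}\le25$, so that $K\asymp\log\log T$. Level $\ell\in\{0,\ldots,K\}$ consists of $n_\ell$ queries of depth $m_\ell$, where
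$$m_\ell=\big\lceil T^{\gamma2^{-\ell}}\big\rceil,\qquad n_0=\Big\lfloor\frac{C}{2m_0}\Big\rfloor,\qquad n_\ell=\Big\lfloor\frac{C}{2Km_\ell}\Big\rfloor\quad(\ell\ge1).$$
The cost is at most $C$, and every depth is at least 6. Put $w_\ell=1/\big(n_\ell\binom{m_\ell}2\big)$ and $D_\ell=10\sqrt{m_\ell}$.

A ranker $f$ sorts the judged documents of each query. At a level $\ell\ge1$, the *band* of $f$ is the set of pairs whose positions in this list differ by at least 4 and at most $D_\ell$. To compare two rankers $h$ and $f$, we *admit* all pairs at level 0. At the other levels we admit the pairs that lie in the band of $h$ or in the band of $f$. Define
$$Z(h,f)=\sum_{\ell=0}^Kw_\ell\sum_{p\text{ admitted at level }\ell}\big(\mathrm{err}_p(f)-\mathrm{err}_p(h)\big),\qquad \hat f\in\arg\min_{f\in\mathcal F}\max_{h\in\mathcal F}Z(h,f).\tag{2}$$

Selecting a model through pairwise tests goes back to Le Cam and Birgé; see [2]. The lower end of the band discards close pairs, which are too noisy at that depth. The upper end limits the influence of any one query.

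## 4 Main Theoretical Results

Throughout, $V\ge5$ and $B\ge34$. These two restrictions are used only in the lower bounds.

**Theorem 1 (equal depth).** *For all $n\ge V$ and $m\ge2$, the design with $n$ queries of depth $m$ satisfies*
$$\mathcal M_V(\mathbf m)\asymp\epsilon(n,m):=\frac Vn\operatorname{Log}\frac nV+\Big(\frac V{nm}\Big)^{\frac{1+\alpha}2}+\Big(\frac V{nm^2}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
*For every class of dimension at most $V$ and every distribution satisfying (1), ERM has $\mathbf E\,\mathcal E(\hat f)\le4\inf_{\mathcal F}\mathcal E+c\,\epsilon(n,m)$.*

**Theorem 2 (optimal allocation).** *Let $T=C/V$ exceed a sufficiently large constant. Then*
$$\min_{\mathbf m:\ \sum_im_i\le C}\mathcal M_V(\mathbf m)\asymp\epsilon^*(T):=\begin{cases}T^{-(1+\alpha)/2},&\alpha<1,\\[1mm] T^{-1}\log T\,\log\log T,&\alpha=1.\end{cases}$$

*(a) For every class of dimension at most $V$ and every distribution satisfying (1), the following procedures have $\mathbf E\,\mathcal E(\hat f)\lesssim\inf_{\mathcal F}\mathcal E+\epsilon^*(T)$:*

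- *for $\alpha>1/2$, the procedure of Section 3.3 with $\gamma=1/2$;*
- *for $\alpha=1/2$, the same procedure with $\gamma=1/4$;*
- *for $\alpha<1/2$, ERM at the equal depth $\lceil T^{1/4}\rceil$.*

*(b) The lower bound already holds for linear rankers on $\mathbb R^V$.*

*(c) For $\alpha=1$, every design of cost at most $C$ with fewer than $c\log\log T$ distinct depths has minimax regret $\gtrsim T^{-1}\log^{3/2}T$, and is therefore not optimal.*

**Remark.** For $\alpha>1/2$, neither the design nor the learner depends on $\alpha$ or $B$.

### 4.1 Proof of the Upper Bound in Theorem 1

Let $w=1/\big(n\binom m2\big)$, and let $\xi=y-\eta_q(x)$ denote the label noise of a document. ERM minimizes $G(f)+X(f)$, where
$$G(f)=w\sum_pg_pI_p(f),\qquad X(f)=w\sum_p(\xi_{p^+}-\xi_{p^-})I_p(f).$$
We have $\mathbf EG(f)=\mathcal E(f)$ and $\mathbf EX(f)=0$. We control $G$ at the query layer and $X$ at the document layer.

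#### 4.1.1 Query-Layer Error Bound

The following is a standard offset symmetrization; compare [11].

**Lemma 1.** *Let $\phi_1,\ldots,\phi_n:\mathcal F\to[0,b]$ be independent random functions, and let $\phi=\sum_i\phi_i$. Suppose that the vector $(\phi_i(f))_i$ always takes at most $e^H$ values as $f$ varies, where $H\ge1$. Then*
$$\mathbf E\sup_f\big(\mathbf E\phi(f)-2\phi(f)\big)_+\le9bH,\qquad \mathbf E\sup_f\big(\phi(f)-2\mathbf E\phi(f)\big)_+\le9bH.$$

*Proof.* Adjoin to $\mathcal F$ an element at which every $\phi_i$ vanishes. Let $\phi'$ be an independent copy of $\phi$. By Jensen's inequality, both quantities are at most $\mathbf E\sup(\phi'-2\phi)$.

Write $\phi'-2\phi=\frac32(\phi'-\phi)-\frac12(\phi'+\phi)$, and exchange $\phi_i$ with $\phi_i'$ according to Rademacher signs $\sigma_i$. This gives the bound $\mathbf E\sup\sum_i(3\sigma_i-1)\phi_i$. For $s=2/(9b)$,
$$\mathbf E_\sigma e^{s(3\sigma_i-1)\phi_i}\le e^{9s^2\phi_i^2/2-s\phi_i}\le1.$$
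The expected supremum is therefore at most $s^{-1}\log(1+e^H)\le9bH$. ∎

Choose one pair $p_i$ uniformly from each query and take $\phi_i(f)=g_{p_i}I_{p_i}(f)/n$. Sauer's lemma gives $H\lesssim V\operatorname{Log}(n/V)$. Averaging $\phi$ over the choice of pairs gives $G$, so Jensen's inequality yields
$$\mathbf E\sup_f\big(\mathcal E(f)-2G(f)\big)_+\lesssim\frac Vn\operatorname{Log}\frac nV.\tag{3}$$

#### 4.1.2 Document-Layer Error Bound

Sort the judged documents of a query by $\eta_q$, and let $d_p\ge1$ be the difference between the positions of $p^+$ and $p^-$. Although pairs share labels, the next lemma bounds their noise as if they were independent with variances $d_p$.

**Lemma 2.** *Condition on the queries and features. For a set $A$ of pairs, let $X_A(f)$ be the part of $X(f)$ contributed by $A$, and put*
$$W_A(f)=w^2\sum_{p\in A}d_pI_p(f),\qquad W_A=w^2\sum_{p\in A}d_p.$$
*Then $\mathbf E\sup_f|X_A(f)|\lesssim\sqrt{VW_A}$. Moreover, for every $\lambda>0$,*
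$$\mathbf E\sup_f\big(|X_A(f)|-\lambda W_A(f)\big)_+\lesssim\frac V\lambda\operatorname{Log}\frac{\lambda^2W_A}V.$$

*Proof.* Take any set $A'$ of pairs, and suppose document $j$ lies in $t_j$ of them. At most two of these $t_j$ pairs have any given value of $d_p$, so their values sum to at least $t_j^2/4$. Summing over documents gives
$$\sum_jt_j^2\le8\sum_{p\in A'}d_p.$$

Apply this to $A'=\{p\in A:I_p(f)\ne I_p(f')\}$. The coefficient of $\xi_j$ in $X_A(f)-X_A(f')$ is at most $wt_j$ in absolute value, and the $\xi_j$ are independent. By Hoeffding's lemma, $X_A$ has sub-Gaussian increments for the metric
$$\rho(f,f')^2=w^2\sum_{p\in A}d_p|I_p(f)-I_p(f')|.$$
This remains true after adjoining the all-zero pattern as a base point.

By the VC covering bound [16, Theorem 8.3.18], the covering number at radius $r\le\sqrt{W_A}$ is at most $(cW_A/r^2)^{cV}$. Dudley's inequality [16, Theorem 8.1.6] bounds the oscillation of a sub-Gaussian process by a constant times the sum of its entropy integral and $u$ times its diameter, with probability at least $1-2e^{-u^2}$. So, for each $s>0$, with that probability,
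$$\sup_{W_A(f)\le s}|X_A(f)|\le c\sqrt s\,\Big(\sqrt{V\operatorname{Log}(W_A/s)}+u\Big).$$
Taking $s=W_A$ proves the first claim.

For the second, put $s_0=V\lambda^{-2}\operatorname{Log}(\lambda^2W_A/V)$. Apply the last display to each $s_k=2^ks_0$, with $u^2+k$ in place of $u^2$. Given $f$, take the least $k$ with $W_A(f)\le s_k$. Then $s_k\le2W_A(f)+s_0$ and $k\le\log_2(\lambda^2s_k)$. With probability at least $1-4e^{-u^2}$, every $f$ therefore satisfies
$$|X_A(f)|\le c\sqrt{s_k}\big(\lambda\sqrt{s_0}+u+\sqrt k\big)\le\lambda W_A(f)+c'\big(\lambda s_0+u^2/\lambda\big).$$
Integrating the tail completes the proof. ∎

**Theorem 3.** *Let $\Lambda=1$ if $\alpha<1$, and $\Lambda=\operatorname{Log}(nm/V)$ if $\alpha=1$. Then*
$$\mathbf E\sup_f\big(|X(f)|-\tfrac12G(f)\big)_+\lesssim\epsilon_D(n,m):=\Lambda\Big(\frac V{nm}\Big)^{\frac{1+\alpha}2}+\Big(\frac V{nm^2}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$

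*Proof.* Put $\lambda_p=g_p/(wd_p)$ and $\Phi(s)=\mathbf E\sum_pw^2d_p\mathbf 1\{\lambda_p\le s\}$. Given $\lambda>0$, partition the pairs into
$$A_0=\{\lambda_p\le\lambda\},\qquad A_k=\{2^{k-1}\lambda<\lambda_p\le2^k\lambda\}\quad(k\ge1).$$
Then $G(f)\ge\sum_{k\ge1}2^{k-1}\lambda W_{A_k}(f)$. By Lemma 2 and concavity, the quantity in the theorem is at most a constant times
$$\sqrt{V\Phi(\lambda)}+\sum_{k\ge1}\frac V{2^k\lambda}\operatorname{Log}\frac{4^k\lambda^2\Phi(2^k\lambda)}V.\tag{4}$$

We now bound $\Phi$. Given the query, the percentiles of the values of $\eta_q$ are i.i.d. uniform. Let $r_p$ be the difference between the two percentiles of a fixed pair. By (1), $r_p\le Bg_p^\alpha$.

We have $P(d_p=d)\le2/m$. Given $d_p=d$, the variable $r_p$ is distributed as the $d$-th smallest of $m$ uniforms, so
$$P(r_p\le x\mid d_p=d)\le\binom mdx^d\le(emx/d)^d.$$
There are $1/w$ pairs in all. With $a=eBm(sw)^\alpha$, it follows that
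$$\Phi(s)\le\frac{2w}m\sum_{d=1}^{m-1}d\,\min\{1,(ad^{\alpha-1})^d\}.\tag{5}$$
The terms with $ad^{\alpha-1}\le1/2$ contribute at most $\sum_d da2^{1-d}=4a$ to the sum.

*Case $\alpha<1$.* The remaining terms have $d<(2a)^{1/(1-\alpha)}$ and contribute at most $(2a)^{2/(1-\alpha)}$. Hence
$$\Phi(s)\lesssim s^\alpha w^{1+\alpha}+s^{\frac{2\alpha}{1-\alpha}}(mw)^{\frac{1+\alpha}{1-\alpha}}.$$
Take $\lambda=V/\epsilon_D$. Since $w\asymp1/(nm^2)$, the definition of $\epsilon_D$ gives $\Phi(2^k\lambda)\lesssim2^{ck}\epsilon_D^2/V$. So (4) is $\lesssim\epsilon_D\big(1+\sum_kk2^{-k}\big)\lesssim\epsilon_D$.

*Case $\alpha=1$.* Put $\bar s=1/(2eBmw)\asymp nm$. By (5), $\Phi(s)\lesssim sw^2$ for $s\le\bar s$, and $\Phi(s)\le mw$ for all $s$. Take $\lambda=\min\{V/\epsilon_D,\bar s\}\asymp V/\epsilon_D$. The first term of (4), and the terms with $2^k\lambda\le\bar s$, are bounded as before. The others sum to $\lesssim(V/\bar s)\operatorname{Log}(\bar s^2mw/V)\lesssim\epsilon_D$. ∎

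#### 4.1.3 Combining the Bounds

We have
$$\mathcal E-4(G+X)=(\mathcal E-2G)+4(-X-G/2).$$
By (3) and Theorem 3, the expected supremum of the right side over $\mathcal F$ is $\lesssim\epsilon(n,m)$. For $\alpha=1$, the term containing $\Lambda$ is absorbed by (3), because $x^{-1}\operatorname{Log}x$ is decreasing.

For any $h\in\mathcal F$, ERM satisfies $(G+X)(\hat f)\le(G+X)(h)$, and the right side has mean $\mathcal E(h)$. This proves the upper bound in Theorem 1. ∎

### 4.2 Proof of the Upper Bound in Theorem 2

If $nm\asymp C$ and $m\ge T^{\alpha/2}$, the last term of $\epsilon(n,m)$ is $\lesssim T^{-(1+\alpha)/2}$. For $\alpha<1/2$ and $m=\lceil T^{1/4}\rceil$, the first term is $O(T^{-3/4}\log T)$, which is smaller. So Theorem 1 settles this case.

From now on let $\alpha\ge1/2$. The prescribed $\gamma$ satisfies $\alpha/2\le\gamma<\alpha$. Fix any $h\in\mathcal F$. We will show that
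$$Z(h,f)\ge c\,\mathcal E(f)-\Delta\quad\text{for all }f\in\mathcal F,\qquad\text{with }\mathbf E\Delta\lesssim\mathcal E(h)+\epsilon^*(T).\tag{6}$$
This suffices. Since $Z$ is antisymmetric, (6) gives $\max_fZ(f,h)\le\Delta$. By (2), $Z(h,\hat f)\le\Delta$, and hence $c\,\mathcal E(\hat f)\le2\Delta$.

There are at most $Cm_0$ pairs, so $\mathcal F$ orders them in at most $e^H$ ways, with $H\asymp V\log T$. Put $b=\max_\ell5w_\ell D_\ell^2\asymp K/C$. For $t\in[0,1]$, define
$$\psi_\ell(t)=\min\Big\{1,\ m_\ell t,\ \frac1{t\sqrt{m_\ell}}\Big\}.$$
At most two of the numbers $T^{\gamma2^{-\ell}}$ lie in $[1/t,1/t^2]$, and consecutive ones differ by a factor of at least 5. Summing geometric series on both sides of this interval gives
$$\sum_{\ell\ge0}\psi_\ell(t)\lesssim1,\qquad\sum_{\ell\ge1}\psi_\ell(t)\lesssim\min\{1,m_1t\}.\tag{7}$$

For the analysis only, let the band of $h$ at level 0 consist of all pairs at most $D_0$ positions apart. For a query $i$ of level $\ell$, define the following sums over its pairs:
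$$a_i^+(f)=w_\ell\sum_{p\text{ in the band of }h}g_pI_p(f),\qquad a_i^-(f)=\mathbf 1\{\ell\ge1\}\,w_\ell\sum_{p\text{ admitted}}g_pI_p(h).$$
Let $a^\pm=\sum_ia_i^\pm$, and let
$$X'(f)=\sum_{\ell\ge1}w_\ell\sum_{p\text{ admitted at level }\ell}(\xi_{p^+}-\xi_{p^-})\big(I_p(f)-I_p(h)\big).$$
Let $G$ and $X$ refer to level 0, and put $\Delta_0=\sup_f(|X(f)|-G(f)/2)_+$. Level 0 contributes at least $\frac12G(f)-\frac32G(h)-2\Delta_0$ to $Z(h,f)$. Consequently,
$$Z(h,f)\ge\tfrac12a^+(f)-a^-(f)+X'(f)-\tfrac32G(h)-2\Delta_0.\tag{8}$$
Since $n_0m_0\asymp C$ and $m_0\ge T^{\alpha/2}$, Theorem 3 gives $\mathbf E\Delta_0\lesssim\epsilon^*(T)$.

#### 4.2.1 Query-Layer Error Bound

We first show that the bands, taken together, give each pair a weight of constant order.

**Lemma 3.** *For every $f$, we have $\mathbf Ea^+(f)\gtrsim\mathcal E(f)$ and $\mathbf Ea^-(f)\lesssim\mathcal E(h)$.*

*Proof.* Condition on a query and two of its documents. For a given ranker, let $r$ be the probability that a fresh document falls between them. At depth $m=m_\ell$, their distance $d$ in the list satisfies $d-1\sim\mathrm{Bin}(m-2,r)$.

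Suppose $\ell\ge1$ and $1/m\le r\le5/\sqrt m$. Since $m\ge6$,
$$P(d\ge4)\ge P\big(\mathrm{Bin}(m-2,1/m)=3\big)\ge1/150.$$
Conditioning on the time of the third success gives $\mathbf E[d\mid d\ge4]\le4+mr\le7\sqrt m$. By Markov's inequality, $P(4\le d\le D_\ell)\ge1/500$. At level 0, Markov's inequality gives $P(d\le D_0)\ge2/5$ for all $r\le5/\sqrt{m_0}$.

These ranges of $r$ cover $[0,1]$, because $1/m_{\ell+1}\le5/\sqrt{m_\ell}$ and $m_K\le25$. So the probabilities of lying in the band of $h$, summed over the levels, are at least $1/500$. Multiplying by $g_pI_p(f)$ and averaging proves the first claim.

For the second, use $P(d\ge2)\le mr$ and $\mathbf E[1/d]\le1/((m-1)r)$. They give $P(4\le d\le D_\ell)\lesssim\psi_\ell(r)$. Apply this to both $h$ and $f$. By (7), the admission probabilities at levels $\ell\ge1$ have a bounded sum. Now multiply by $g_pI_p(h)$ and average. ∎

Next we show that a single query contributes at most $b$, apart from an excess that can be charged to $h$.

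**Lemma 4.** *There are random variables $o_i\ge0$, not depending on $f$, such that $a_i^\pm(f)\le b+o_i$ for all $f$, and $\sum_i\mathbf Eo_i\lesssim\mathcal E(h)$.*

*Proof.* Fix a query $q$ and $\theta\in[0,1]$. Let $U=\{x:\eta_q(x)>\theta\}$. The feature distribution has no atoms, so the order $h$ has an upper set $U'$ with the same conditional probability as $U$. Put $\beta=\beta_q(\theta)=P(U\triangle U'\mid q)$.

Say that $p$ *straddles* $\theta$ if $p^+\in U$ and $p^-\notin U$. Then $g_p=\int_0^1\mathbf 1\{p\text{ straddles }\theta\}\,d\theta$. A document of $U\setminus U'$ and a document of $U'\setminus U$ form a straddling pair that $h$ inverts. A random pair is of this kind with probability $\beta^2/2$. Therefore
$$\mathbf E\int_0^1\beta_q(\theta)^2\,d\theta\le2\mathcal E(h).\tag{9}$$

Let query $i$ have level $\ell$, and write $m=m_\ell$ and $D=D_\ell$. Let $N=N_i(\theta)$ count its documents in $U\triangle U'$. Given the query, $N\sim\mathrm{Bin}(m,\beta)$. Each of these documents lies in at most $4D$ pairs of the two bands.

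Every straddling pair that avoids these documents has $p^+\in U'$ and $p^-\notin U'$. Such a pair is not inverted by $h$. It also crosses one fixed cut in the list of $h$, so at most $D^2$ such pairs lie in the band of $h$. Thus
$$a_i^\pm(f)\le w_\ell\int_0^1(D^2+4DN)\,d\theta\le b+o_i,\qquad o_i:=4w_\ell D\int_0^1N\mathbf 1\{N>D\}\,d\theta.$$

The first and third factorial moments of $N$ give
$$\mathbf E[N\mathbf 1\{N>D\}\mid q]\lesssim\min\{m\beta,(m\beta)^3/D^2\}.$$
It follows that
$$n_\ell\,\mathbf Eo_i\lesssim\mathbf E\int_0^1\beta^2\min\Big\{\frac1{\beta\sqrt m},\ \beta\sqrt m\Big\}d\theta\le\mathbf E\int_0^1\beta^2\psi_\ell(\beta)\,d\theta.$$
Sum over $\ell$ and apply (7) and (9). ∎

Apply Lemma 1 to the truncated functions $\min\{a_i^\pm(f),b\}$, which differ from $a_i^\pm(f)$ by at most $o_i$. Together with Lemmas 3 and 4, this gives a constant $c_1>0$ such that
$$\tfrac12a^+(f)-a^-(f)\ge c_1\mathcal E(f)-\Delta_1\quad\text{for all }f,\qquad\mathbf E\Delta_1\lesssim\mathcal E(h)+bH.\tag{10}$$

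#### 4.2.2 Document-Layer Error Bound

Call a pair *disputed* if $f$ and $h$ order it differently. In a query $i$ of level $\ell\ge1$, suppose document $j$ lies in $t_j$ disputed pairs, of which $t_j'$ are admitted. Then $t_j'\le4D_\ell$, and the coefficient of $\xi_j$ in $X'(f)$ is at most $w_\ell t_j'$ in absolute value. Put
$$v_i(f)=w_\ell^2\sum_jt_j'^2\in[0,b^2],\qquad v(f)=\sum_iv_i(f),\qquad b'=b\,m_1^{1/\alpha-1}.$$

**Lemma 5.** *For every $f$, we have $\mathbf Ev(f)\lesssim b'\big(\mathcal E(f)+\mathcal E(h)\big)$.*

*Proof.* Let $\{j,k\}$ be admitted and disputed. One of the two rankers places at least three documents between $j$ and $k$. By transitivity, each of these forms a disputed pair with $j$ or with $k$. So $t_j+t_k\ge5$, and at least one endpoint lies in three or more disputed pairs. It follows that
$$\sum_{j:t_j\le2}t_j'^2\le2\sum_{j:t_j\le2}t_j'\le2\sum_{j:t_j\ge3}t_j',$$
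and therefore
$$\sum_jt_j'^2\le3\sum_j\min\{t_j,4D_\ell\}^2\,\mathbf 1\{t_j\ge3\}.$$

Let $\tau=\tau(q,x_j)$ be the probability that $x_j$ and a fresh document form a disputed pair. Given $q$ and $x_j$, we have $t_j\sim\mathrm{Bin}(m_\ell-1,\tau)$. By the second and third factorial moments, each term of the last sum has conditional mean
$$\lesssim\min\{m_\ell,(m_\ell\tau)^2,(m_\ell\tau)^3\}\le m_\ell^2\tau^2\psi_\ell(\tau).$$
Also $n_\ell w_\ell^2m_\ell^3\lesssim b$. Using (7) and $0\le1/\alpha-1\le1$, we obtain
$$\mathbf Ev(f)\lesssim b\,\mathbf E\big[\tau^2\min\{1,m_1\tau\}\big]\le b'\,\mathbf E\tau^{1+1/\alpha}.$$

Finally, $\tau\le\tau_f+\tau_h$, where $\tau_f(q,x)$ is the probability that $f$ inverts $x$ and a fresh document. Choose $s$ with $B(2s)^\alpha=\tau_f/2$. By (1), inversions with gap greater than $s$ have probability at least $\tau_f/2$. Hence
$$\mathcal E(f)\ge\mathbf E[s\tau_f/2]\gtrsim\mathbf E\tau_f^{1+1/\alpha}.$$
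The same holds for $h$, which proves the lemma. ∎

#### 4.2.3 Combining the Bounds

Given the queries and features, Hoeffding's lemma yields $\mathbf E\exp\big(-8\lambda X'(f)-8\lambda^2v(f)\big)\le1$ for every $\lambda>0$. Summing over the at most $e^H$ orderings gives
$$\mathbf E\sup_f\big(-X'(f)-\lambda v(f)\big)_+\lesssim H/\lambda.$$
By Lemma 1, $\mathbf E\sup_f(v(f)-2\mathbf Ev(f))_+\lesssim b^2H$. Take $\lambda$ to be a sufficiently small constant multiple of $1/b'$. Since $b\le b'$, Lemma 5 gives
$$X'(f)\ge-\tfrac{c_1}2\mathcal E(f)-\Delta_2\quad\text{for all }f,\qquad\mathbf E\Delta_2\lesssim\mathcal E(h)+b'H.\tag{11}$$

It remains to bound $b'H$. We have
$$b'H\lesssim T^{-1+\gamma(1-\alpha)/(2\alpha)}\log T\log\log T.$$
For $\alpha=1$, the right side equals $\epsilon^*(T)$. For $\alpha<1$, it is $o(\epsilon^*(T))$ because $\gamma<\alpha$. Substituting (10) and (11) into (8) proves (6), and with it Theorem 2(a). ∎

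### 4.3 Proof of the Lower Bounds

#### 4.3.1 A Family of Hard Distributions

We build queries in which a document carries information only if a close neighbor is also judged.

Let $k=\lfloor(V-2)/3\rfloor$. Fix integers $J\ge1$ and $L\ge2$, and put $\delta=J^{-1/\alpha}\le1/J$. The unknown parameter is $u\in[L]^k$, and we give it the uniform prior.

*Queries.* A query has a *block* $s\in[k]$ and a *type* $t\in[L]$, chosen uniformly. Put $\omega=-1$ if $t=u_s$, and $\omega=1$ otherwise. The query also has $J$ *cells*. Independently, each cell is *mixed* with probability $1/2$, *pure with sign $+1$* with probability $1/4$, and *pure with sign $-1$* with probability $1/4$.

*Documents.* A document has a uniform cell $\kappa\in[J]$, an independent uniform coordinate $z\in[0,1]$, and a sign $\sigma$. In a mixed cell, $\sigma$ is uniform on $\{\pm1\}$. In a pure cell, it is the sign of the cell. The relevance probability is
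$$\eta=\frac14+\frac{\kappa-1/2}{2J}+\frac\delta{16}\,(z+2\chi\omega\sigma),\qquad\chi=\begin{cases}+1&\text{in a mixed cell},\\-1&\text{in a pure cell}.\end{cases}$$

*Noise condition.* The cells occupy consecutive subintervals of $[1/4,3/4]$, each of length $1/(2J)$. An interval of length $x\le1$ meets at most $2Jx+2$ of them. Each contributes probability at most
$$J^{-1}\min\{1,16x/\delta\}\le\min\{J^{-1},16x^\alpha\}.$$
The total is at most $2x+32x^\alpha$, so (1) holds with $B=34$.

*Rankers.* A ranker has zero regret if it sorts each query in decreasing order, first by $\kappa$, then by $\omega\sigma$, then by $z$. Pure cells cause no conflict, since they contain only one sign. We use two classes that contain such a ranker for every $u$.

- **Linear class.** The features in $\mathbb R^{3k+2}\subseteq\mathbb R^V$ are $\kappa$, $z$, and the vector $\sigma(1,t,t^2)$, placed in the $s$-th of $k$ groups of three coordinates. The other groups are zero. The score $M\kappa+\sigma\big((t-u_s)^2-\frac12\big)+z/2$ is linear, and it sorts correctly for large $M$.

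- **Circular class.** The features are $(\kappa,s,\varphi,z)$ with $\varphi\in\mathbb R/\mathbb Z$. A ranker chooses cut points $\zeta_1,\ldots,\zeta_k$ and sorts lexicographically by $(\kappa,s,-\{\varphi-\zeta_s\},z)$, where $\{\cdot\}$ denotes the fractional part. The order of a pair depends at most on whether one cut point lies in a given arc. Three arcs produce at most six patterns, so the dimension is at most $2k\le V$. Set $\varphi=t/L$ when $\sigma=1$, and $\varphi=(t+1)/L$ when $\sigma=-1$. The cuts $\zeta_s=(u_s+\frac12)/L$ then sort correctly.

#### 4.3.2 A Lower Bound for Every Design

**Theorem 4.** *Suppose that, after deleting at most $kL/8$ queries from the design $\mathbf m$, the remaining depths satisfy*
$$\delta^2\sum_im_i\min\{1,m_i/J\}\le\tfrac12kL\log L.\tag{12}$$
*Then $\mathcal M(\mathcal F;\mathbf m)\gtrsim\delta^{1+\alpha}/L$ for both classes.*

*Proof.* First, we reduce ranking to estimating $u$. Take two documents of block $s$ and type $t$, with a common uniform cell, independent uniform $z$-coordinates and opposite signs. Let $\rho_{s,t}$ be the probability that $\hat f$ puts the one with $\sigma=-1$ on top.

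A random pair lies in one mixed cell and has opposite signs with probability $1/(4J)$. Its gap is then at least $3\delta/16$. Since $\delta/J=\delta^{1+\alpha}$,
$$\mathcal E(\hat f)\ge\frac{3\delta^{1+\alpha}}{64\,kL}\sum_{s=1}^k\Big(1-\rho_{s,u_s}+\sum_{t\ne u_s}\rho_{s,t}\Big).\tag{13}$$
Let $\hat u_s$ maximize $\rho_{s,t}$ over $t$. If $\hat u_s\ne u_s$, the $s$-th bracket is at least 1. So it suffices to prove that $P(\hat u_s\ne u_s)\ge1/8$ for each $s$.

Second, we bound the information in one query. Reveal its block and type, and condition on the cells of its $m$ documents. Different cells are then independent.

Suppose a cell contains exactly one document. Given that document's features, the cell is mixed or pure with equal probability. The term $\chi\omega\sigma$ averages to zero, so the law of the labeled document does not depend on $\omega$.

For every other cell, reveal its state. Changing $\omega$ moves $\eta$ by $\delta/4$ within $[1/4,3/4]$, which costs at most $\delta^2/3$ per document in Kullback–Leibler divergence. A document shares its cell with probability at most $\min\{1,m/J\}$. The divergence between the two values of $\omega$ is therefore at most $\frac13\delta^2m\min\{1,m/J\}$.

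Third, we apply Fano's method. Fix all coordinates of $u$ except $u_s$. Let $P_t$ be the law of the data when $u_s=t$. Let $P_0$ be the law when $\omega=1$ throughout block $s$. Let $P_t'$ follow $P_0$ on the deleted queries and $P_t$ on the others.

A query has block $s$ and type $t$ with probability $1/(kL)$. Hence $P_t$ and $P_t'$ are within $1/8$ in total variation, and (12) gives $\mathrm{KL}(P_t'\|P_0)\le\frac16\log L$.

Let $\pi=L^{-1}\sum_tP_t'(\hat u_s=t)$. By data processing and convexity, the binary divergence satisfies $\mathrm{kl}(\pi,1/L)\le\frac16\log L$. On the other hand, $\mathrm{kl}(3/4,1/L)>\frac16\log L$ for all $L\ge2$. For $L=2$ this is a direct computation, and for $L\ge3$ it follows from $\mathrm{kl}(3/4,1/L)\ge\frac34\log L-0.57$. So $\pi<3/4$, and $P(\hat u_s=u_s)\le7/8$. ∎

#### 4.3.3 Choosing the Parameters

*The polynomial terms.* Take $L=2$ and delete nothing. For any design of cost at most $C$, where $C\ge V$, the choice $J=\lceil(2C/k)^{\alpha/2}\rceil$ satisfies (12). It gives the lower bound $(V/C)^{(1+\alpha)/2}$. This is the second term of Theorem 1, and it is the lower bound of Theorem 2 for $\alpha<1$.

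At equal depth, $J=\lceil(2nm^2/k)^{\alpha/(2+\alpha)}\rceil$ also satisfies (12). It gives the third term of Theorem 1.

*Theorem 2 for $\alpha=1$.* Put $\bar T=C/k\asymp T$. Define $J_1=\lceil\log\bar T\rceil$ and $J_{j+1}=J_j^8$, keeping the indices with $J_j^4\le\bar T$. There are $K'\asymp\log\log T$ such indices, and the depth ranges $(J_j^{1/2},J_j^4]$ are disjoint.

Suppose that the queries in one of these ranges, say that of $J=J_j$, receive at most $C/A$ judgments in total, where $1\le A\le\sqrt{\log\bar T}$. By the pigeonhole principle, this always holds with $A=K'$. If the design has fewer than $K'$ distinct depths, some range is empty, and it holds with $A=\sqrt{\log\bar T}$. Set
$$L=\Big\lceil\frac{16\bar T}{AJ^2\log\bar T}\Big\rceil.$$
Since $J^2\le\bar T^{1/2}$, we have $L\ge\bar T^{1/4}$ for large $T$.

Delete the queries deeper than $J^4$. There are at most $C/J^4\le kL/8$ of them, because $J^2\ge A\log\bar T$. The remaining queries either lie in the chosen range or have depth at most $\sqrt J$. So
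$$\delta^2\sum_im_i\min\{1,m_i/J\}\le\frac1{J^2}\Big(\frac CA+\frac C{\sqrt J}\Big)\le\frac{2C}{AJ^2}\le\tfrac12kL\log L.$$
Theorem 4 gives regret $\gtrsim1/(J^2L)\gtrsim AT^{-1}\log T$. The two values of $A$ prove the lower bound for $\alpha=1$ and part (c). Theorem 4 applies to the linear class, so part (b) follows as well. This completes the proof of Theorem 2. ∎

*The first term of Theorem 1.* We use a coupon-collector argument of the kind known for proper classification [3]. Here it applies to all learners, because their output is transitive.

Take the circular class with $J=1$, but draw the type uniformly from $[L]\setminus\{u_s\}$. Then $\omega=1$ in every query. As in (13),
$$\mathcal E(\hat f)\gtrsim\frac1{kL}\sum_s\sum_{t\ne u_s}\rho_{s,t}.$$

Place one document of block $s$ at each point $t/L$ of the circle, with independent uniform $z$-coordinates. No total order puts every one of them above its successor. Hence $\sum_t\rho_{s,t}\ge1$.

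Reveal all $n$ queries to the learner. The posterior of $u_s$ is then uniform on the types not seen in block $s$. If at least two types are unseen, the posterior mean of $\sum_{t\ne u_s}\rho_{s,t}$ is at least $1/2$.

Put $x=n/k\ge3$ and $L=1+\lceil4x/\log x\rceil$. Each type other than $u_s$ is unseen with probability
$$\Big(1-\frac1{k(L-1)}\Big)^n\ge e^{-2x/(L-1)}\ge x^{-1/2}.$$
The number of such unseen types has mean at least $4\sqrt x/\log x\ge2$. Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality, it is positive with probability at least $1/2$. Therefore $\mathbf E\,\mathcal E(\hat f)\gtrsim1/L\gtrsim(V/n)\operatorname{Log}(n/V)$. This completes the proof of Theorem 1. ∎

### 4.4 Discussions

(1) *Depth is not needed for consistency, but it improves the rate.* With $m=2$, the regret tends to zero as $n\to\infty$. The last term of Theorem 1 depends on the number $nm^2$ of pairs, while the cost is $nm$. This term is what makes deeper judging worthwhile at a fixed budget.

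(2) *Equal depth is optimal exactly when $\alpha<1/2$.* Minimizing Theorem 1 subject to $nm\le C$ gives
$$T^{-\frac{1+\alpha}2}+\Big(\frac{\log T}{T^2}\Big)^{\frac{1+\alpha}{3+2\alpha}}.$$
This matches $\epsilon^*(T)$ for $\alpha<1/2$. It loses a power of $\log T$ at $\alpha=1/2$ and a power of $T$ above that value. For $\alpha=1$, reaching regret $\varepsilon$ takes about $V\varepsilon^{-5/4}$ judgments at the best equal depth and about $V\varepsilon^{-1}$ with the design of Section 3.3, ignoring logarithms.

(3) *Choosing depths sequentially gains little.* Suppose the annotator may decide after each judgment which query to extend, or whether to open a new one. The coupon-collector bound $T^{-1}\log T$ still holds, since at most $C$ queries are opened.

The bound $T^{-(1+\alpha)/2}$ also survives. Take $L=2$ and $J=\lceil(2C/k)^{\alpha/2}\rceil$, and reveal each query when it is opened. By the chain rule, the divergence caused by changing $u_s$ is at most $\delta^2/3$ times the expected number of judgments in block $s$. Its average over $s$ is at most $1/6$. Assouad's argument [15], combined with (13), gives the claim.

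Sequential allocation therefore gains at most a constant factor when $\alpha<1$, and at most a factor of order $\log\log T$ when $\alpha=1$.

## 5 Conclusions and Discussions

We have determined, up to constant factors, the minimax regret of low-noise pairwise ranking under two-layer sampling, both at every equal depth and under the best allocation of a labeling budget. When relevance probabilities have bounded densities, an optimal training set must mix deep and shallow queries, and repeatedly taking square roots of the depth gives such a mixture.

Three questions remain open. The first is whether sequential allocation removes the factor $\log\log T$. The second is when the optimal rate can be reached in polynomial time, since (2), like ERM with the 0-1 loss, is a combinatorial problem. The third is how the best design changes if (1) holds only on average over queries.
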